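# Testing Policies as They Arrive: A Square-Root Law for a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence policy testing in a discounted Markov decision process with $S$ states and $A$ actions when the target policies are revealed one at a time. Each sign must be certified before the next policy is seen, and all earlier data may be reused. We compare the cost with the joint characteristic time $T^\star$, the optimal rate when the family is known in advance. We characterize the best asymptotic ratio on every communicating instance and give an algorithm that attains it. For $J$ arrivals on a single trajectory, the worst-case ratio is
$$
\Theta\Big(\min\Big\{J,\ S\log\big(1+\sqrt{A/S}\big)\Big\}\Big).
$$
For long streams this is $\Theta(\sqrt{SA})$ when $A\le S$, and $(1+o(1))S\log(A/S)$ when $A\gg S\gg1$. With a generative model the ratio is only $(1+o(1))\log(SA)$, and it falls to exactly $2$ in the limit of small margins. Advance knowledge of the family can therefore be exponentially more valuable to a learner who must navigate.

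## 1. Introduction

Joint policy testing uses one stream of transitions to decide which of several policies have value above a threshold. Wang and Ariu (2026) showed that, for a family fixed before the experiment, the optimal cost on a single trajectory is $T^\star\log(1/\delta)$ to first order. Their allocation saves samples by serving many tests at once.

This paper asks how much of that saving remains when the family is not known beforehand. Candidate policies are often produced in succession, and each needs a verdict before the next exists. The learner keeps its data, but collected them without knowing what it would be asked. We call the best achievable ratio between its cost and the joint benchmark the *price of arrival*.

Two upper bounds are immediate. Testing each policy from scratch loses at most a factor $J$. Exploring with one well-spread occupancy, whatever the requests, loses at most a factor $SA$.

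Appendix D shows why a polynomial loss is unavoidable. Consider a one-way corridor of $\sqrt S$ rooms, each with $\sqrt S$ exits. The $\ell$-th policy depends on one exit of room $\ell$. A learner who knows the family probes every relevant exit on each trip. A learner who receives the policies one by one must either make new trips for every request or spread its trips over all exits. Both choices lose a factor of order $\sqrt S$.

**Contributions.** First, we identify the instance-specific price $R_J^\star(p)$ as the value of a deterministic covering problem. No correct strategy beats it (Theorem 2.3). The algorithm PT-REUSE attains it without knowing the kernel (Theorem 3.2).

Second, we give a planner whose ratio is at most $8d\log(1+\sqrt{SA}/d)$ for any number of arrivals (Proposition 3.1). Here $d$ is a parameter of the occupancy polytope, bounded both by $S$ and by the diameter plus one.

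Third, we prove matching lower bounds for every discount factor and all $S\ge3$, $A\ge2$ and $J$ (Theorem 3.3).

Finally, we determine the price for *close calls*, whose values approach their thresholds (Theorem 3.4). For long streams, the worst-case prices are as follows.

| | Generative model | Single trajectory |
|---|---|---|
| Arbitrary margins | $(1+o(1))\log(SA)$ | $\Theta\big(S\log(1+\sqrt{A/S})\big)$ |
| Close calls | $2$ (supremum over sizes) | $\Theta\big(\min\{S,\sqrt{SA}\}\big)$ |

**Scope of the results.** The statistical statements are first-order as $\delta\downarrow0$, with the instance and stream fixed. Each sampling model is compared with its own offline benchmark. The separation in the table therefore comes on top of the ordinary cost of navigation. We count samples and make no claim about running time.

### 1.1. Related work

**Policy testing and multi-policy evaluation.** The closest work is Wang and Ariu (2026), which extends the static single-policy test of Ariu et al. (2025). We take the frontier, the benchmark $T^\star$ and the stopping statistic from these papers. Dann et al. (2023) and Russo and Pacchiano (2025) share samples among several policies for evaluation. In all four, the targets are known before sampling starts. We know of no earlier competitive analysis for arriving targets.

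**Navigation and design.** Flow constraints on sample counts appear in Al Marjani et al. (2021, 2023). Planning from a short pilot experiment goes back to Kiefer and Sacks (1963), and our spreading occupancy is a design of the kind studied by Kiefer and Wolfowitz (1960). Zhao (2023) analyzes Neyman allocation competitively, with unknown variances but a known target.

**Online covering.** Logarithmic ratios for online covering are classical (Alon et al., 2009; Buchbinder and Naor, 2009). Kesselheim et al. (2026) give a recent Bayesian treatment. We borrow doubling, nested-set adversaries, and entropic projections (Bhattacharya et al., 2023) from this literature. Our logarithmic bound for generative models is an adaptation of these ideas.

On a trajectory, the objects being bought are whole stationary flows. Applying the classical bound to the exponentially many extreme flows gives $O(S\log A)$, which for bounded $A$ is no better than ignoring the requests. The square-root law needs the further argument in Appendix C.

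## 2. Problem setup and lower bound

The discount factor $\gamma\in(0,1)$, reward $r$ and initial distribution $\rho$ are known. The kernel $p\in\mathcal P=\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$ is unknown. We call $i=(s,a)$ a *row*, write $p_i=p(\cdot\mid s,a)$, and put $M=SA$. Vector inequalities are coordinatewise, $|x|=\sum_i x_i$, and logarithms are natural.

### 2.1. Requests and frontiers

A *request* $e=(\pi,\theta)$ consists of a stationary policy and a threshold. It asks for the sign of
$$
V_p^e:=V_p^\pi(\rho)-\theta .
$$
Requests come from a known finite catalogue $\mathcal E$. We assume that each is *nontrivial*, meaning that $V_q^e$ takes both signs as $q$ ranges over $\mathcal P$. A kernel $p$ is *admissible* if it is communicating and $V_p^e\ne0$ for all $e\in\mathcal E$.

A *stream* is a sequence $\sigma=(e_1,\dots,e_k)$ with $1\le k\le J$. The learner follows one trajectory and sees $e_{j+1}$ only after answering $e_j$. Let $\tau_\delta(\sigma)$ be the total number of transitions observed when the last request of $\sigma$ is answered.

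**Definition 2.1.** A strategy is $\delta$-PC if, for every $q\in\mathcal P$ and every stream, the probability that some request $e$ receives the sign opposite to that of $V_q^e$ is at most $\delta$.

Write $\mathrm{KL}_i(p,q)=\mathrm{KL}(p_i\|q_i)$. For $x\in\mathbb R_+^M$, define
$$
F_p^e(x):=\inf_{q:\,V_q^eV_p^e<0}\ \sum_i x_i\,\mathrm{KL}_i(p,q),
\qquad
K_p(e):=\{x\ge0:F_p^e(x)\ge1\}.
$$
Mixing an alternative $q$ with a little of $p$ preserves its sign and makes every row divergence finite. By convexity, it does not increase the objective. Hence $F_p^e$ is an infimum of linear forms with finite nonnegative coefficients, and $K_p(e)$ is closed, convex and upward closed. Since alternatives stay away from $p$, we have $F_p^e(x)>0$ whenever $x>0$.

### 2.2. Plans and the price of arrival

Let
$$
C_p:=\Big\{n\ge0:\ \sum_a n_{sa}=\sum_i n_i\,p_i(s)\ \ \forall s\Big\},
\qquad
\Sigma_p:=\{n\in C_p:|n|=1\}.
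$$
By homogeneity, the joint characteristic time of Wang and Ariu (2026) for the requests in $\sigma$ is
$$
T^\star(p;\sigma)=\min\big\{|n|:\ n\in C_p\cap K_p(e_1)\cap\dots\cap K_p(e_k)\big\}.
$$
It is positive and finite for admissible $p$.

**Definition 2.2.** A *plan* assigns a vector $n(\sigma)\in C_p$ to every stream, with $n(\varnothing)=0$, such that
$$
n(\sigma e)\ge n(\sigma),\qquad n(\sigma e)\in K_p(e).
$$
Its *ratio* is $\max_\sigma |n(\sigma)|/T^\star(p;\sigma)$. The *price of arrival* $R_J^\star(p)$ is the least ratio of a plan.

Every increment $n(\sigma e)-n(\sigma)$ lies in $C_p$. Adding an optimal allocation for each new request shows that $R_J^\star(p)\le J$. The minimum is attained by compactness.

With a *generative model*, the learner may sample any row at any time. In that model we replace $C_p$ by $\mathbb R_+^M$ in all definitions, including that of $T^\star$. Statements that do not name a model apply to both.

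### 2.3. Asymptotic lower bound

**Theorem 2.3.** *For every admissible $p$ and every family of $\delta$-PC strategies,*
$$
\liminf_{\delta\downarrow0}\ \max_\sigma\
\frac{\mathbb E_p[\tau_\delta(\sigma)]}{T^\star(p;\sigma)\log(1/\delta)}
\ \ge\ R_J^\star(p).
$$

The proof is in Appendix B. The strategies may be randomized, and the maximizing stream does not depend on the observed data.

## 3. PT-REUSE: planning, navigation, and certification

### 3.1. Design principles

**Pricing single rows.** Let $u_i=\max_{\omega\in\Sigma_p}\omega_i>0$, attained at $\omega^{(i)}$. One unit of row $i$ can be bought at cost $1/u_i$ by following $\omega^{(i)}$. Buying the rows of an allocation separately inflates its cost by at most the *overlap*
$$
d(p):=\max_{\omega\in\Sigma_p}\sum_i\frac{\omega_i}{u_i}.
$$
With a generative model, $d(p)=1$. On a trajectory,
$$
1\le d(p)\le\min\{S,D+1\}, \tag{1}
$$
where the diameter $D$ is the largest optimal expected travel time between two states. Indeed, $\Sigma_p$ is defined by at most $S$ independent equations, so each vertex has at most $S$ nonzero coordinates. Also, playing $a$ at $s$ and returning to $s$ as fast as possible gives $u_{sa}\ge1/(D+1)$.

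**Spreading samples in advance.** Let $\bar\omega$ maximize $\sum_i\log\omega_i$ over $\Sigma_p$. Its first-order condition is
$$
\sum_i z_i/\bar\omega_i\le M|z|\qquad\text{for all }z\in C_p. \tag{2}
$$
Thus $M|z|\bar\omega$ dominates $z$, which gives the factor $SA$ mentioned in the introduction. The much cheaper allocation $\sqrt M|z|\bar\omega$ already dominates $z$ on all but $\sqrt M$ rows.

**Repairing by projection.** The deficient rows are unknown, because the offline optimum depends on future requests. We repair each violated frontier by an entropic projection, using
$$
\mathrm{KL}_u(x\|y):=\sum_i\frac1{u_i}\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big).
$$

### 3.2. The planner and its ratio

Fix $\lambda>0$, and put $T_0=0$ and $x_0=n_0=0$. When $e_k$ arrives, compute $T_k=T^\star(p;e_1,\dots,e_k)$ and set
$$
\begin{aligned}
y_k&=x_{k-1}+\lambda(T_k-T_{k-1})\bar\omega,\\
x_k&=\arg\min_{x\in K_p(e_k)}\mathrm{KL}_u(x\|y_k),\\
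n_k&=n_{k-1}+\lambda(T_k-T_{k-1})\bar\omega+\sum_i\frac{x_{k,i}-y_{k,i}}{u_i}\,\omega^{(i)}.
\end{aligned} \tag{3}
$$
This rule uses neither $J$ nor the rest of the catalogue. Define
$$
\Psi(d):=d\log\big(1+\sqrt M/d\big)\le\sqrt M .
$$

**Proposition 3.1.** *Let $p$ be admissible and $d\ge d(p)$. With $\lambda=4\Psi(d)$, rule (3) is a plan of ratio at most $8\Psi(d)$. With $\lambda=\sqrt{d\,\Psi(d)}$, its ratio is at most $(1+o(1))\,d\log(M/d^2)$ as $M/d^2\to\infty$, uniformly over instances and $J$.*

The proof is in Appendix C.

### 3.3. Realizing a plan

Consider a data set with counts $N=(N_i)>0$ and empirical kernel $\hat p$. We say that it *certifies $e$ at level $\delta'$* if $V_{\hat p}^e\ne0$ and
$$
F_{\hat p}^e(N)\ge\beta(N,\delta'):=\log\frac1{\delta'}+(S-1)\sum_i\Big[1+\log\Big(1+\frac{N_i}{S-1}\Big)\Big].
$$
The answer is then the sign of $V_{\hat p}^e$.

A *planner* supplies a plan $n_{p'}$ for each admissible $p'$. Let $\alpha_{p'}$ be the stationary occupancy of the uniform policy. For $v>0$, let $\chi_v(a\mid s)=v_{sa}/\sum_b v_{sb}$.

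> **Algorithm 1: PT-REUSE.** Put $\Lambda=\log(1/\delta)$ and $\mu=1/\log(3+\Lambda)$.
>
> **Pilot.** Play uniform actions for $\lceil\sqrt\Lambda\rceil$ steps and form the empirical kernel $\tilde p$. The pilot is *usable* if every row was visited and $\tilde p$ is admissible.
>
> **When $e_k$ arrives:**
>
> 1. *Planned phase.* If the pilot is usable, set
> $$v=n_{\tilde p}(e_1,\dots,e_k)-n_{\tilde p}(e_1,\dots,e_{k-1})+\mu\,\alpha_{\tilde p}.$$
> If also $|v|\le\Lambda$, follow $\chi_v$ for $\lceil(1+\mu)\Lambda|v|\rceil$ steps.
> 2. *Test.* Answer if all data collected so far certify $e_k$ at level $\delta/2$.
> 3. *Fallback.* Otherwise play uniform actions until the data from this fallback alone certify $e_k$ at level $\delta2^{-k-1}$, and answer.

With a generative model, $\alpha_{p'}$ is uniform on rows. The algorithm then draws rows independently, from $v/|v|$ in a planned phase and uniformly otherwise.

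**Theorem 3.2.** *PT-REUSE is $\delta$-PC with any planner. With a planner that returns optimal plans, every admissible $p$ and every stream satisfy*
$$
\limsup_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta(\sigma)]}{\log(1/\delta)}\le R_J^\star(p)\,T^\star(p;\sigma).
$$
*With planner (3) and $\lambda=4\Psi(d(\tilde p))$, the same holds with $8\Psi(d(p))$ in place of $R_J^\star(p)$.*

The proof is in Appendix F. Together with Theorem 2.3, it shows that $R_J^\star(p)$ is the exact statistical price of arrival.

### 3.4. Main guarantee

Fix any $\gamma\in(0,1)$. Let $\mathsf R(S,A,J)$ be the supremum of $R_J^\star(p)$ over rewards, initial distributions, catalogues and admissible kernels with $S$ states and $A$ actions.

**Theorem 3.3.** *Let $S\ge3$, $A\ge2$ and $J\ge1$.*

*(i) On a single trajectory,*
$$
\frac1{15}\min\Big\{J,\ S\log\big(1+\sqrt{A/S}\big)\Big\}
\le\mathsf R(S,A,J)\le
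\min\Big\{J,\ 8S\log\big(1+\sqrt{A/S}\big)\Big\}.
$$
*If $S\to\infty$, $A/S\to\infty$ and $J\ge A$, then $\mathsf R(S,A,J)=(1+o(1))S\log(A/S)$.*

*(ii) With a generative model, $\mathsf R(S,A,J)=\Theta(\min\{J,\log(SA)\})$. If $SA\to\infty$ and $J\ge SA$, then $\mathsf R(S,A,J)=(1+o(1))\log(SA)$.*

The proof is in Appendix D. The hard instances use a uniform initial distribution, one reward and one threshold. After a reward shift, they satisfy the nontriviality and ergodicity assumptions of Wang and Ariu (2026). When $A<S$, the lower bound in (i) needs only deterministic policies that differ from one baseline in a single state.

### 3.5. Close calls

Fix a communicating $p$, policies $\pi_e$ and numbers $\Delta_e\ne0$. Give request $e$ the threshold $V_p^{\pi_e}(\rho)-\eta\Delta_e$, and let $\eta\downarrow0$. Let $\nu_{e,i}$ be the expected discounted number of visits of $\pi_e$ to row $i$, starting from $\rho$, and put
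$$
b_{e,i}:=\frac{2\gamma^2\nu_{e,i}^2}{\Delta_e^2}\operatorname{Var}_{s'\sim p_i}\big(V_p^{\pi_e}(s')\big).
$$
We assume that no vector $b_e$ is identically zero.

**Theorem 3.4.** *The limit $R_J^{\rm cc}(p)=\lim_{\eta\downarrow0}R_J^\star(p)$ exists, and*
$$
R_J^{\rm cc}(p)\le\min\{J,\ 2d(p),\ 8\sqrt{SA}\}.
$$
*On a trajectory with $S\ge3$ and $A\ge2$, its supremum over instances is at least $\frac1{15}\min\{J,S,\sqrt{SA}\}$. If $A$ and $J$ also vary, the supremum lies between $2(S-2)$ and $2S$. With a generative model, its supremum over all instances and all $J$ is exactly $2$.*

The proof is in Appendix E.

## 4. Conclusion

We determined the cost of receiving target policies one at a time, exactly on each instance and up to universal constants in the worst case. A generative model limits the loss to a logarithm. On a trajectory the loss can reach order $\sqrt{SA}$, because a trip made for one policy passes choices that later policies will depend on.

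**Limitations.** The statistical guarantees fix the catalogue and $J$ before sending $\delta$ to zero. The planner requires optimization over the frontiers, whose inner problems are nonconvex. The constants in Theorem 3.3(i) do not match when $A=O(S)$.

**Future directions.** It would be useful to find the sharp constant in front of $\sqrt{SA}$. Another open problem is to obtain finite-confidence guarantees when policies are proposed after inspecting the trajectory.

## References

Al Marjani, A., Garivier, A., and Proutiere, A. (2021). Navigating to the best policy in Markov decision processes. *NeurIPS*.

Al Marjani, A., Tirinzoni, A., and Kaufmann, E. (2023). Active coverage for PAC reinforcement learning. *COLT*.

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2009). The online set cover problem. *SIAM Journal on Computing*.

Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters*.

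Ariu, K., Wang, P.-A., Proutiere, A., and Abe, K. (2025). Policy testing in Markov decision processes. arXiv:2505.15342.

Bhattacharya, S., Buchbinder, N., Levin, R., and Saranurak, T. (2023). Chasing positive bodies. *FOCS*.

Buchbinder, N. and Naor, J. (2009). Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*.

Dann, C., Ghavamzadeh, M., and Marinov, T. V. (2023). Multiple-policy high-confidence policy evaluation. *AISTATS*.

Duchi, J., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.

Jonsson, A., Kaufmann, E., Ménard, P., Darwiche Domingues, O., Leurent, E., and Valko, M. (2020). Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.

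Kesselheim, T., Molinaro, M., Patton, K., and Singla, S. (2026). Online algorithms via minimax and posterior matching. arXiv:2608.01616.

Kiefer, J. and Sacks, J. (1963). Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*.

Russo, A. and Pacchiano, A. (2025). Adaptive exploration for multi-reward multi-policy evaluation. arXiv:2502.02516.

Wang, P.-A. and Ariu, K. (2026). Adaptive joint testing of policies in discounted Markov decision processes. *ICML Workshop on Hypothesis Testing*.

Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.

## Appendix roadmap

Appendix A proves two stability lemmas. Appendix B proves the statistical lower bound, and Appendix C analyzes the planner. Appendix D constructs the hard instances. Appendix E treats close calls, and Appendix F analyzes PT-REUSE.

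## A. Stability of the covering problem

A *covering game* consists of a cone $C$ and finitely many functions $G_e:\mathbb R_+^M\to\mathbb R_+$. The cone is the intersection of $\mathbb R_+^M$ with a subspace and contains a positive vector. Each $G_e$ is nondecreasing, positively homogeneous, upper semicontinuous, and positive at positive vectors.

Define $T(\sigma)$, plans and the price $R_J$ as in Section 2.2, with *demands* $G_e\ge1$. Multiplying all the $G_e$ by one positive constant leaves $R_J$ unchanged.

**Lemma A.1.** *Let $(C^m,G^m)$, $m\in\mathbb N\cup\{\infty\}$, be covering games with the same index set. Suppose that $G_e^m\to G_e^\infty$ at every positive vector. Suppose also that there are $c_m\ge1$ with $c_m\to1$ such that every $n$ in one of $C^m,C^\infty$ is dominated by a vector of mass at most $c_m|n|$ in the other. Then $T^m(\sigma)\to T^\infty(\sigma)$ and $R_J^m\to R_J^\infty$.*

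*Proof.* Monotonicity and homogeneity make $\log G_e^m(x)$ a 1-Lipschitz function of $\log x$ in the supremum norm. Hence $G_e^m/G_e^\infty\to1$ uniformly on compact sets of positive vectors.

Fix $t>0$, $B<\infty$, and a positive $\alpha\in C^\infty$ of mass one. Take a plan in either game with all masses at most $B$. Replace each increment by a dominating vector from the other cone. To each first increment, add $t$ times a vector of that cone which dominates $\alpha$ and has mass at most $c_m$. Finally multiply everything by $1+t$. The result satisfies
$$
n'(\sigma)\ge(1+t)(n(\sigma)+t\alpha),
\qquad
|n'(\sigma)|\le(1+t)c_m(|n(\sigma)|+t).
$$
The vectors $n(\sigma)+t\alpha$ lie in a fixed compact set of positive vectors. Thus $n'$ meets the other game's demands for all large $m$. The same transfer applies to a single allocation.

Transferring an optimum of the limit game gives $\limsup T^m\le T^\infty$. In particular $T^m$ is bounded, so the reverse transfer gives $T^m\to T^\infty>0$. Optimal plans have ratio at most $J$, hence bounded masses. Transferring them in both directions and letting $t\downarrow0$ gives $R_J^m\to R_J^\infty$. ∎

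Write $p'\approx_\zeta p$ if $p'\ge(1-\zeta)p$ and $p\ge(1-\zeta)p'$ entrywise. Let $\mathsf h$ denote binary entropy.

**Lemma A.2.** *Let $p$ be communicating and $p'\approx_\zeta p$, with $0<\zeta<1$.*

*(a) If $V_p^eV_{p'}^e>0$, then $F_{p'}^e(x)\ge(1-\zeta)F_p^e(x)-\mathsf h(\zeta)|x|$.*

*(b) On a trajectory, if $v\in C_p$ is positive, the stationary occupancy of $\chi_v$ under $p'$ is at least $(1-\zeta)^{2S}v/|v|$.*

*(c) If $p$ is admissible, then as $\zeta\downarrow0$ the quantities $T^\star(p';\sigma)$, $R_J^\star(p')$ and $d(p')$ converge to their values at $p$, uniformly over such $p'$.*

*Proof.* (a) Write $p_i'=(1-\zeta)p_i+\zeta o_i$ for a distribution $o_i$. The entropy of this mixture exceeds the weighted average of the two entropies by at most $\mathsf h(\zeta)$. Therefore
$$
\mathrm{KL}(p_i'\|q_i)\ge(1-\zeta)\mathrm{KL}(p_i\|q_i)-\mathsf h(\zeta).
$$
The two kernels have the same alternatives, so summing and taking the infimum proves (a).

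(b) This is a standard entrywise perturbation bound (O'Cinneide, 1993). By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of products of $S-1$ transition probabilities. Each product changes by a factor between $(1-\zeta)^S$ and $(1-\zeta)^{-S}$. Under $p$, the occupancy of $\chi_v$ is $v/|v|$.

(c) By (b) and approximation with positive vectors, every $n\in C_p$ is dominated by a vector of $C_{p'}$ with mass $(1-\zeta)^{-2S}|n|$, and conversely. For generative models the cones coincide. Part (a), used in both directions, gives convergence of the frontiers. Lemma A.1 now applies. The same domination shows that $d(p')/d(p)$ lies between $(1-\zeta)^{4S}$ and its inverse. ∎

## B. Proof of Theorem 2.3

Assume that the limit inferior $\varrho$ is finite. Along a subsequence attaining it, the finitely many bounded vectors
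$$
\mathbb E_p[N(\tau_\delta(\sigma))]/\log(1/\delta)
$$
converge to limits $n(\sigma)$ with $|n(\sigma)|\le\varrho T^\star(p;\sigma)$. We check that these limits form a plan.

The strategy cannot see a request before answering the previous one. Hence $n(\sigma e)\ge n(\sigma)$.

On a trajectory, departures from a state and arrivals to it differ by at most one. Optional stopping gives
$$
\Big|\sum_a\mathbb E_pN_{sa}(\tau)-\sum_i p_i(s)\,\mathbb E_pN_i(\tau)\Big|\le1
$$
for $\tau=\tau_\delta(\sigma)$. Thus $n(\sigma)\in C_p$.

Let $e$ be the last request of $\sigma$, and let $q$ be an alternative with finite row divergences. Consider the event that $e$ receives the sign of $V_p^e$. It has probability at least $1-\delta$ under $p$ and at most $\delta$ under $q$. The change-of-measure inequality (Kaufmann et al., 2016; Al Marjani et al., 2021) gives
$$
\sum_i\mathbb E_p[N_i(\tau)]\,\mathrm{KL}_i(p,q)\ge\mathrm{kl}(1-\delta,\delta)=(1+o(1))\log(1/\delta).
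$$
Passing to the limit for each $q$ yields $n(\sigma)\in K_p(e)$. Therefore $R_J^\star(p)\le\varrho$. ∎

## C. Proof of Proposition 3.1

**Feasibility.** The numbers $T_k$ are nondecreasing. Inductively $y_k\ge\lambda T_k\bar\omega>0$, so the projection exists and is unique. It satisfies $x_k\ge y_k$: otherwise its coordinatewise maximum with $y_k$ would be feasible and have smaller divergence.

Thus each increment of $n_k$ lies in $C_p$. Since $\omega_i^{(i)}=u_i$, induction also gives $n_k\ge x_k$, so $n_k\in K_p(e_k)$. Writing $g_k=x_k-y_k\ge0$, we have
$$
|n_k|=\lambda T_k+\sum_{j\le k}\sum_i g_{j,i}/u_i. \tag{4}
$$

The main step bounds the repair cost while the offline optimum grows by a limited factor.

**Lemma C.1.** *Suppose that $k_0\le k_1$ and $T_{k_1}\le\kappa T_{k_0}$. Put $X=\sum_{k=k_0}^{k_1}\sum_i g_{k,i}/u_i$ and $\xi=X/T_{k_1}$. Then*
$$
\xi\le2d\log\Big(1+\frac1d\sqrt{\frac{\kappa M\xi}{\lambda}}\Big). \tag{5}
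$$

*Proof.* Write $T=T_{k_1}$, and let $z\in C_p$ attain it. Then $z\in K_p(e_k)$ for every $k\le k_1$. Put
$$
w_i=z_i/u_i,\qquad m_i=\lambda T_{k_0}\bar\omega_i,\qquad Y_i=\sum_{k=k_0}^{k_1}g_{k,i}.
$$
The definitions of $u_i$ and $d(p)$, together with (2), give
$$
w_i\le T,\qquad \sum_i w_i\le dT,\qquad \sum_i z_i/m_i\le\kappa M/\lambda. \tag{6}
$$

Optimality of the projection gives
$$
\sum_i u_i^{-1}(z_i-x_{k,i})\log(x_{k,i}/y_{k,i})\ge0.
$$
Since $x-y\le x\log(x/y)$, it follows that
$$
\sum_i\frac{g_{k,i}}{u_i}\le\sum_i w_i\log\Big(1+\frac{g_{k,i}}{y_{k,i}}\Big).
$$
We have $y_{k,i}\ge m_i+\sum_{k_0\le j<k}g_{j,i}$. Substituting this bound and summing over $k$ makes the logarithms telescope:
$$
X\le\sum_i w_i\log(1+Y_i/m_i)\le2\sum_i w_i\log\big(1+\sqrt{Y_i/m_i}\big).
$$
Apply Jensen's inequality with weights $w_i/(dT)$, placing any remaining weight at zero. This gives
$$
X\le2dT\log\Big(1+\frac1{dT}\sum_i w_i\sqrt{Y_i/m_i}\Big).
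$$
Finally, Cauchy–Schwarz and (6) give
$$
\sum_i w_i\sqrt{\frac{Y_i}{m_i}}
=\sum_i\sqrt{\frac{Y_i}{u_i}}\sqrt{\frac{w_iz_i}{m_i}}
\le\sqrt{X\cdot\frac{T\kappa M}{\lambda}}.
$$
Combining the last two displays and dividing by $T$ proves (5). ∎

**Summing over scales.** Let $\kappa>1$, and suppose that (5) implies $\xi\le\bar\xi$. Split $\{1,\dots,k\}$ into the intervals
$$
\{j:\ \kappa^{-l-1}T_k<T_j\le\kappa^{-l}T_k\},\qquad l=0,1,\dots
$$
Interval $l$ has repair cost at most $\bar\xi\kappa^{-l}T_k$. By (4), the ratio of the plan is at most
$$
\lambda+\frac{\kappa}{\kappa-1}\,\bar\xi. \tag{7}
$$

For the first claim, write $\Psi=\Psi(d)$ and take $\kappa=2$, $\lambda=4\Psi$. If $t=\xi/(2\Psi)>1$, then (5) and concavity give
$$
2\Psi t\le2d\log\big(1+\sqrt t\,\sqrt M/d\big)\le2\Psi\sqrt t,
$$
which is impossible. So we may take $\bar\xi=2\Psi$, and (7) equals $8\Psi$.

For the second claim, put $\psi=\Psi/d\to\infty$, and take $\kappa=\sqrt\psi$, $\lambda=d\sqrt\psi$. If $t=\xi/d\ge1$, then (5) gives $t\le2\psi+\log t$. Since $\log t\le t/2$, we obtain first $t\le4\psi$ and then $t\le2\psi+\log(4\psi)$. Hence (7) is at most $(2+o(1))d\psi=(1+o(1))d\log(M/d^2)$. ∎

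## D. The corridor and the proof of Theorem 3.3

### D.1. The instance

Choose integers $L,w\ge1$ with $Lw\le S-2$, and $\varepsilon\in(0,1)$. There is a state $\circ$, and there are $L+1$ chains called *rooms*. Rooms $1,\dots,L$ have $w$ states each. Room $L+1$ holds the remaining states. Let $s_\ell$ be the first state of room $\ell$. The actions are $0,\dots,A-1$.

- Action $0$ moves one step along a room. From the last state of a room, and from $\circ$, it leads to $\circ$.
- In room $\ell\le L$, every other action leads to $s_{\ell+1}$ with probability $1-\varepsilon$ and to $\circ$ otherwise. We call these $W=w(A-1)$ rows the *exits* of the room.
- In room $L+1$, all actions behave like action $0$.
- At $\circ$, every nonzero action leads to $s_1$ with probability $\varepsilon$ and stays otherwise.

This kernel is communicating, and the uniform-policy chain is aperiodic. Write $n(I)=\sum_{i\in I}n_i$.

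**Lemma D.1.** *On a trajectory, every $n\in C_p$ puts mass at most $\varepsilon|n|$ on the exits of each room. Conversely, given a probability vector $\phi_\ell$ on the exits of each room $\ell\le L$, some $n\in C_p$ dominates all of them and satisfies*
$$
\varepsilon|n|\le c_\varepsilon:=(1+\varepsilon S)(1-\varepsilon)^{-L}.
$$

*Proof.* The flow into room 1 is at most $\varepsilon|n|$. The exit mass of any room is at most its inflow, and the next room's inflow is $1-\varepsilon$ times that mass. This proves the first claim.

For the second, put $c=(1-\varepsilon)^{-L}$. Give row $(\circ,1)$ mass $c/\varepsilon$, and give the exits of room $\ell$ the masses $c(1-\varepsilon)^{\ell-1}\phi_\ell$. Use action $0$ to carry flow to these exits and through the last room. All states other than $\circ$ are balanced, so $\circ$ is balanced too. Each of them has mass at most $c$, giving $|n|\le c/\varepsilon+cS$. ∎

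### D.2. An adversary

Consider a covering game on the corridor. A *$(k,t,g)$-routine* is a method that, given any $k$ exits of one room and any plan and history, chooses $t$ further requests with two properties:

1. After these requests, the plan has mass at least $g$ on the $k$ exits.
2. A single probability vector on the $k$ exits meets all $t$ demands.

**Lemma D.2.** *If a $(k,t,g)$-routine exists, $k\le W$ and $Lt\le J$, then on a trajectory*
$$
R_J\ge\frac1{c_\varepsilon}\cdot\frac{Lg}{1+kL/W}. \tag{8}
$$
*With a generative model, $R_J\ge g$.*

*Proof.* Fix a plan and process the rooms in order. Let $n^\ell$ be the allocation after room $\ell$, with $n^0=0$, and put $f_\ell=\varepsilon|n^\ell|$.

In room $\ell$, apply the routine to the $k$ exits that are lightest under $n^{\ell-1}$. By Lemma D.1, their initial mass is at most $kf_{\ell-1}/W\le kf_L/W$. The increment $n^\ell-n^{\ell-1}$ also lies in $C_p$, so the same lemma gives
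$$
f_\ell-f_{\ell-1}\ge g-kf_L/W.
$$
Summing yields $f_L\ge Lg/(1+kL/W)$. By property 2 and Lemma D.1, the resulting stream has $\varepsilon T(\sigma)\le c_\varepsilon$. This proves (8).

With a generative model, one use of the routine costs at least $g$, while the offline cost is at most one. ∎

We will let $\varepsilon\downarrow0$, so that $c_\varepsilon\to1$. Taking $\varepsilon=1/S$ instead loses only a universal constant.

### D.3. Policies that produce the demands

Let $\rho$ be uniform. The reward is one at $s_1,\dots,s_{L+1}$ and zero elsewhere. The expected reward at time zero is thus $v_0=(L+1)/S$. All requests use the threshold $v_0+\eta$.

For a nonempty set $I$ of exits of room $\ell$, define a policy $\pi_I$. At a state with rows in $I$, it chooses uniformly among those rows. Everywhere else it plays action $0$. The catalogue consists of all these policies.

**Lemma D.3.** *For small $\eta$, these requests are nontrivial and $p$ is admissible. For every $x\ge0$,*
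$$
\frac{F_p^I(x)}{(1-\varepsilon)\log(1/\eta)}\longrightarrow x(I)\qquad(\eta\downarrow0).
$$

*Proof.* Counting rewards at times zero and one gives, for every kernel $q$ and every $i\in I$,
$$
V_q^{\pi_I}(\rho)\ge v_0+\gamma\,q_i(s_{\ell+1})/M.
$$
So the sign under $p$ is positive for small $\eta$. Every alternative has $q_i(s_{\ell+1})<\eta M/\gamma$ for all $i\in I$, and hence
$$
\mathrm{KL}_i(p,q)\ge(1-\varepsilon)\log\frac{\gamma}{\eta M}-\log2\qquad(i\in I).
$$

Conversely, alter only the rows in $I$, sending them to $s_{\ell+1}$ with probability $\eta$ and otherwise to $\circ$. The policy $\pi_I$ plays at most one exit, so its value is at most $v_0+\gamma\eta$. This kernel is an alternative. For $\eta\le1-\varepsilon$, each altered row has divergence at most $(1-\varepsilon)\log(1/\eta)$. The two bounds prove the limit. ∎

By Lemma A.1, it suffices to lower-bound the price for the demands $x(I)\ge1$. This game has two routines.

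- **Halving:** $(2^{t-1},\,t,\,(t+1)/2)$. Request the current set and discard its heavier half. Repeat until a singleton has been requested. Each discarded half has mass at least $1/2$, and the singleton has mass at least one.
- **Peeling:** $(k,k,H_k)$, where $H_k=\sum_{m\le k}1/m$. Request the current set and discard its heaviest element. An element discarded from a set of size $m$ has mass at least $1/m$.

In both routines, a unit mass on the last element meets all demands.

### D.4. Proof of Theorem 3.3

The upper bounds follow from $R_J^\star\le J$ and Proposition 3.1, with $d=S$ on a trajectory and $d=1$ for a generative model. For the lower bounds, put $S'=S-2\ge S/3$ and $A'=A-1\ge A/2$.

*Trajectory, $A'\le S'$.* Take $L=\min\{J,\lfloor\sqrt{S'A'}\rfloor\}$ and $w=\lfloor S'/L\rfloor$. Then $W\ge S'A'/(2L)\ge L/2$. The routine $(1,1,1)$, which uses only singletons, gives
$$
\mathsf R\ge L/3\ge\tfrac1{15}\min\{J,\sqrt M\}\ge\tfrac1{15}\min\{J,\Psi(S)\}.
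$$

*Trajectory, $A'>S'$.* Take $w=1$ and $L=\min\{J,S'\}$. Use halving with
$$
t=\min\big\{\lfloor J/L\rfloor,\ 1+\lfloor\log_2(A'/S')\rfloor\big\}.
$$
Then $kL\le W$, so $\mathsf R\ge L(t+1)/4$. If $t=\lfloor J/L\rfloor$, this is at least $J/4$. Otherwise $L=S'$ and
$$
t+1\ge\max\{1,\log_2(A/S)\}\ge\log(1+\sqrt{A/S}),
$$
so $\mathsf R\ge\Psi(S)/12$.

*Leading constant.* Put $y=A'/S'\to\infty$. Take $w=1$ and $L=S'$, and use peeling with $k=\lfloor y/\log y\rfloor$. This needs at most $A$ requests and gives
$$
\mathsf R\ge\frac{S'H_k}{1+1/\log y}=(1-o(1))S\log(A/S).
$$

*Generative model.* Take $L=1$ and $w=S'$, so that $W\ge M/6$. Halving with $t=\min\{J,1+\lfloor\log_2W\rfloor\}$ gives $\Omega(\min\{J,\log M\})$. If $J\ge M$, peeling gives $H_W\ge\log(M/6)$. ∎

## E. Proof of Theorem 3.4

**The limiting frontier.** Define
$$
G_e(x)=\Big(\sum_{i:\,b_{e,i}>0}b_{e,i}/x_i\Big)^{-1},
$$
with value zero if a denominator vanishes. We show that $\eta^{-2}F_p^e(x)\to G_e(x)$ for $x>0$. By symmetry, assume $\Delta_e>0$.

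Consider perturbations $h$ whose rows sum to zero and vanish outside the support of $p$. The value is smooth in the kernel, with differential
$$
\mathcal L(h)=\gamma\sum_i\nu_{e,i}\langle h_i,V_p^{\pi_e}\rangle.
$$
At $q=p+\eta h$, the weighted divergence is $\eta^2Q(h)+o(\eta^2)$, where
$$
Q(h)=\frac12\sum_i x_i\sum_{s:\,p_i(s)>0}\frac{h_i(s)^2}{p_i(s)}.
$$
By Cauchy–Schwarz, the minimum of $Q$ subject to $\mathcal L(h)\le-\Delta_e$ is $G_e(x)$. Enlarging a minimizer by any fixed factor greater than one gives an alternative for small $\eta$. This proves nontriviality and the upper limit.

For the lower limit, take alternatives $q^\eta$ within $\eta^3$ of the infimum. Each row divergence is $O(\eta^2)$, so Pinsker's inequality shows that $(q^\eta-p)/\eta$ is bounded. In the identity
$$
\mathrm{KL}(p_i\|q_i)=\sum_s\Big[p_i(s)\log\frac{p_i(s)}{q_i(s)}-p_i(s)+q_i(s)\Big],
$$
every summand is nonnegative. Hence $q_i^\eta$ has mass $O(\eta^2)$ outside the support of $p_i$. Every subsequential limit $h$ of $(q^\eta-p)/\eta$ is therefore a perturbation of the kind above, and satisfies $\mathcal L(h)\le-\Delta_e$. Expanding the summands on the support bounds the rescaled divergence below by $Q(h)+o(1)\ge G_e(x)+o(1)$.

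By Lemma A.1, $R_J^{\rm cc}(p)$ exists and equals the price for the demands $\sum_i b_{e,i}/x_i\le1$. The bounds $J$ and $8\sqrt M$ pass to the limit.

**The bound $2d(p)$.** We accumulate squares, as in AdaGrad (Duchi et al., 2011). Start from $x_0=0$. When $e_k$ arrives, set
$$
x_{k,i}^2=x_{k-1,i}^2+\lambda_k u_i b_{e_k,i},
$$
with the least $\lambda_k\ge0$ that meets the demand. If $\lambda_k>0$, the demand holds with equality. The vectors $n_k=\sum_i x_{k,i}\omega^{(i)}/u_i$ form a plan, of cost $X_k=\sum_i x_{k,i}/u_i$.

Let $z$ be an offline optimum for the first $k$ demands. Any row with $x_{k,i}>0$ has $z_i>0$. For $j\le k$, omitting terms with zero numerator,
$$
\sum_i\frac{x_{j,i}^2-x_{j-1,i}^2}{u_iz_i}
\le\lambda_j
=\sum_i\frac{x_{j,i}^2-x_{j-1,i}^2}{u_ix_{j,i}}
\le2(X_j-X_{j-1}).
$$
Summing gives $\sum_i x_{k,i}^2/(u_iz_i)\le2X_k$. By Cauchy–Schwarz,
$$
X_k^2\le2X_k\sum_i z_i/u_i\le2X_k\,d(p)\,|z|.
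$$
Thus $X_k\le2d(p)|z|$.

**Lower bounds.** Use the corridor, reward and policies of Appendix D. Under $\pi_I$, the only visited rows with random transitions are those in $I$. Each has value variance $\varepsilon(1-\varepsilon)$. If all rows of $I$ belong to one state, then $b_{I,i}$ is constant on $I$ and zero elsewhere. The choice of $\Delta_I$ sets this constant to any positive number.

Singletons therefore provide a $(1,1,1)$-routine. The two choices of $(L,w)$ in Appendix D.4 give, respectively, $\frac1{15}\min\{J,\sqrt M\}$ and $\frac16\min\{J,S\}$.

For the constant two, take $w=1$ and fix $k\le A-1$. To each set $I$ of $m\le k$ exits of one room, assign the demand
$$
\sum_{i\in I}\frac1{x_i}\le H_k\frac{m(m+1)}2.
$$
Peel off heaviest elements, and let $i_m$ be the one removed from the set of size $m$. Its mass is at least $2/((m+1)H_k)$. The probability vector $\phi(i_m)=1/(mH_k)$ meets all $k$ demands with equality. This is a $(k,k,g_k)$-routine with
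$$
g_k=2(H_{k+1}-1)/H_k\longrightarrow2.
$$
Lemma D.2 gives the lower bound $2$ for generative models. On a trajectory, take $L=S-2$ and $J=Lk$. Letting $\varepsilon\downarrow0$, then $A\to\infty$, then $k\to\infty$ gives $2(S-2)$. The corresponding upper bounds follow from $d(p)=1$ and from (1). ∎

## F. Proof of Theorem 3.2

### F.1. Correctness

We use the following deviation inequality, stated in this form by Ariu et al. (2025) and based on Jonsson et al. (2020). For any kernel $q$ and any adaptive sampling rule,
$$
\mathbb P_q\Big(\exists t\ge1:\ \sum_iN_i(t)\,\mathrm{KL}_i(\hat p_t,q)\ge\beta(N(t),\delta')\Big)\le\delta'.
$$
If a certified answer is wrong, the true kernel is an alternative to $\hat p$, so this event occurs. Apply the inequality once to the whole trajectory, and once to each fallback conditionally on its past. The total error probability is at most $\delta/2+\sum_{k\ge1}\delta2^{-k-1}=\delta$.

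### F.2. Concentration

Fix an admissible $p$, and let $p_{\min}$ be its smallest positive entry. Let a stationary policy have all action probabilities at least $a_0>0$, and let $\alpha$ be its stationary occupancy. Put $B=S(a_0p_{\min})^{-S}$. From any starting state,
$$
\mathbb P\big(|N_i(t)-t\alpha_i|>B+x\big)\le2\exp\Big(-\frac{x^2}{2B^2t}\Big). \tag{9}
$$

To see this, let $P$ be the transition matrix of the chain on rows, and let $f$ be the expected time to hit row $i$. From any row, $i$ is hit within $S$ steps with probability at least $(a_0p_{\min})^S$. Thus $0\le f\le B$. The first-step equations and the mean return time $1/\alpha_i$ give
$$
\mathbf 1_i-\alpha_i=\alpha_i(Pf-f).
$$
Summing along the trajectory produces a martingale with increments bounded by $B$, plus a boundary term bounded by $B$. Azuma's inequality proves (9). With a generative model, (9) follows from Hoeffding's inequality.

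Let $N_{is}(t)$ count transitions from row $i$ to state $s$. Under any sampling rule, Azuma's inequality also gives
$$
\mathbb P\big(|N_{is}(t)-p_i(s)N_i(t)|>x\big)\le2\exp(-x^2/(2t)). \tag{10}
$$
Transitions outside the support of $p$ are never observed. Below, constants may depend on the instance, the catalogue and $J$, but not on $\delta$.

### F.3. Expected stopping time

Let $\varrho$ be $R_J^\star(p)$ or $8\Psi(d(p))$, according to the planner. Put $\zeta=\Lambda^{-1/9}$.

**Step 1: the pilot.** Apply (9) and (10) with $t=\lceil\sqrt\Lambda\rceil$ and $x=t^{3/4}$. With probability $1-o(1/\Lambda)$, every row is visited and $\tilde p\approx_\zeta p$. Call such a pilot *good*. For small $\delta$, a good pilot is usable. By Proposition 3.1 and Lemma A.2(c), uniformly over good pilots and streams,
$$
|n_{\tilde p}(\sigma)|\le(\varrho+o(1))T^\star(p;\sigma). \tag{11}
$$

**Step 2: a fallback is rarely needed.** Condition on a good pilot. Consider the run that executes only the planned phases, whose lengths are now deterministic. It agrees with the algorithm until the first failed test.

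By (11) and Lemma A.2(b), each vector $v$ has $|v|=O(1)$ and $v_i\ge c\mu$ for a constant $c>0$. Thus (9) holds with $B=O(\mu^{-S})$, which is polylogarithmic in $\Lambda$. Using Lemma A.2(b) again, with probability $1-o(1)$ every phase collects at least
$$
(1+\mu)(1-\zeta)^{2S}\Lambda v_i-2\Lambda^{2/3}\ge(1+\mu/2)\Lambda v_i
$$
samples of each row $i$. After phase $k$, the counts therefore satisfy
$$
N\ge(1+\mu/2)\Lambda\,n_{\tilde p}(e_1,\dots,e_k),
\qquad N_i\ge c\mu\Lambda .
$$

The planned phases last $O(\Lambda)$ steps, and the pilot contributes $O(\sqrt\Lambda)$ observations. Applying (10) with $x=\Lambda^{2/3}$ shows that, with probability $1-o(1)$, also $\hat p\approx_\zeta p$ after every phase. Then $\hat p\approx_{2\zeta}\tilde p$, and both kernels have the signs of $p$. Lemma A.2(a) gives
$$
F_{\hat p}^{e_k}(N)\ge(1+\mu/2)\Lambda\big(1-2\zeta-O(\mathsf h(2\zeta))\big)\ge(1+\mu/3)\Lambda.
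$$
The threshold is $\beta(N,\delta/2)=\Lambda+O(\log\Lambda)$, so every test succeeds for small $\delta$. Hence the probability of any fallback is $o(1)$.

**Step 3: a fallback is short.** By Lemma A.2(a), there is a fixed $\zeta_0>0$ such that every $p'\approx_{\zeta_0}p$ has the signs of $p$ and satisfies $F_{p'}^e(\alpha_p)\ge F_p^e(\alpha_p)/2$ for all $e$.

After $t$ fallback steps, (9) and (10) give $N(t)\ge t\alpha_p/2$ and $\hat p_t\approx_{\zeta_0}p$, except with probability exponentially small in $t$. On this event the statistic is at least $tF_p^e(\alpha_p)/4$. This exceeds the threshold for all $t\ge C\Lambda$, for a suitable constant $C$ and small $\delta$. Each fallback thus has conditional expected length $O(\Lambda)$, uniformly in its past.

**Step 4: adding the costs.** The pilot costs $o(\Lambda)$. Fallbacks contribute $o(\Lambda)$ in expectation by Steps 2 and 3. After a bad pilot, the planned phases last $O(\Lambda^2)$ steps, which also contributes $o(\Lambda)$ in expectation. After a good pilot, they last at most
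$$
(1+\mu)\Lambda\big(|n_{\tilde p}(\sigma)|+J\mu\big)+J
$$
steps. With (11), this gives
$$
\mathbb E_p[\tau_\delta(\sigma)]\le(\varrho+o(1))\,T^\star(p;\sigma)\log(1/\delta).
$$
∎
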